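\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\aver}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Estimation of Density Matrices with Block-Positive Measurements\\
and the Fidelity Gap beyond Collective Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a density matrix could be estimated from $N$
copies if measurements only had to give nonnegative probabilities on
product states. These block-positive measurements are dual to the
separable ones and go beyond those allowed by quantum mechanics. For
every fixed dimension $D$, and every prior with a continuous density
on the states of a given rank, we find the $1/N$ term of the optimal
mean fidelity. It is set by the largest monotone metric, with no
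trade-off among parameters. For uniformly distributed pure states
this term vanishes and the optimal infidelity is asymptotic to
$\xi^2/N^2$, where $\xi$ is the first positive zero of the Bessel
function of order $D-2$.
\end{abstract}

\maketitle

How accurately a state can be learned from $N$ identical copies
depends on which joint measurements are available, even though the
copies are uncorrelated. Collective measurements beat local ones on
small samples~\cite{MP}, and Bagan {\em et al.}~\cite{gap}, building
on~\cite{GM}, showed that for mixed qubits the advantage in mean
fidelity survives as $N\to\infty$. Their gap is what would be lost in
a world without entangled {\em measurements}. It invites the mirror
question: what would be gained in a world without entangled {\em
states}? There an outcome only needs a nonnegative probability on
product states, so entanglement witnesses become admissible
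measurement operators. These {\em block-positive} measurements belong
to the minimal tensor product, a standard foil to the quantum
composition rule. Some of their powers are known. They tell any two
pure states apart with certainty from finitely many
copies~\cite{AYH}; they give an advantage in communication
games~\cite{Naik}; and they can treat parallel spins as antiparallel
ones, which are more informative~\cite{GP}. As far as we know, their
optimal estimation fidelity has not been studied.

In this letter we find it for large samples, in every finite
dimension. (I), for priors with a continuous density on the states of
a given rank, we obtain the exact $1/N$ term. The Helstrom
information, which is the smallest monotone metric~\cite{Petz}, no
longer limits the accuracy. The largest monotone metric takes its
place, and it is attained for all parameters at once. (II), for
uniformly distributed pure states, we show that the infidelity
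vanishes as $N^{-2}$ and obtain the exact constant. Thus the Helstrom
bound and the $1/N$ law for pure states do not follow from the quantum
mechanics of each copy and the independence of the copies. They also
depend on the rule by which systems compose.

We need some notation to make this precise. Fix $D\ge2$. A protocol
consists of Hermitian operators $O_\chi$ on
$(\mathbb C^D)^{\otimes N}$ with $\int d\chi\,O_\chi=\openone$, and an
estimate $\rho_\chi$ (a density matrix) for each outcome $\chi$. The
outcomes may be discrete or continuous. The protocol is block positive
if
\begin{equation}\label{bp}
p(\chi|\rho_1,\dots,\rho_N)\equiv
\tr[O_\chi\,\rho_1\otimes\cdots\otimes\rho_N]\ge0
\end{equation}
for all states $\rho_1,\dots,\rho_N$. Its mean fidelity for a prior
$d\rho$ is
\begin{equation}
F=\int d\rho\int d\chi\,f(\rho,\rho_\chi)\,\tr[O_\chi\rho^{\otimes N}],
\end{equation}
where $f(\rho,\sigma)=\big(\tr\sqrt{\sqrt\rho\,\sigma\sqrt\rho}\,\big)^2$.
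We call $F^{\rm bp}$ the supremum of $F$ over these protocols. Product
states span the Hermitian operators, so a block-positive measurement
is the same thing as a probability density
$p(\chi|\rho_1,\dots,\rho_N)$ that is affine in each $\rho_n$. The
class therefore contains all positive operator valued measures
(POVMs), and it is closed under classical processing and under
adaptive composition on disjoint sets of copies. Below,
$\aver{\cdots}$ is an average over outcomes.

Result (I) reads as follows. Let $1\le k\le D$, and let the prior have
a continuous density $w$ on the manifold of states of rank $k$. The
density may diverge toward states of lower rank, as that of the Bures
prior does. Then
\begin{equation}\label{I}
\lim_{N\to\infty}N(1-F^{\rm bp})=\frac14\int d\rho\;c(\rho),
\end{equation}
where, in terms of the nonzero eigenvalues
$\lambda_1,\dots,\lambda_k$ of $\rho$,
\begin{equation}\label{c}
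c(\rho)=k-1+\sum_{i\ne j}\frac{4\lambda_i\lambda_j}{(\lambda_i+\lambda_j)^2}.
\end{equation}
Notice that $D$ does not appear: at this order, finding the support of
$\rho$ costs nothing. For pure states $c=0$, and result (II) gives the
true rate. With the unitarily invariant prior on pure states,
\begin{equation}\label{II}
\lim_{N\to\infty}N^2(1-F^{\rm bp})=\xi^2,
\end{equation}
where $\xi$ is the first positive zero of the Bessel function of the
first kind of order $D-2$.

These values should be set against the known quantum ones. For a mixed
qubit with Bloch vector of length $r$ and a regular isotropic prior,
the optimal limits of $4N(1-F)$ are
\begin{equation}\label{three}
9,\qquad 3+2\,\overline r,\qquad 3-2\,\overline{r^2},
\end{equation}
for separable~\cite{gap}, collective~\cite{collective} and
block-positive measurements respectively (the bar is the prior
average). For the Bures prior they equal $9$, about $4.70$, and $3/2$.
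The Helstrom bound corresponds to the value $3$. Transposing some of
the copies before a POVM, as in~\cite{GP}, leaves the Helstrom
information unchanged and so cannot go below $3$. For pure states the
collective optimum is $1-F=(D-1)/(N+D)$~\cite{MP,Hayashi98}. When
$D=2$, Eq.~(\ref{II}) has $\xi\simeq2.405$ and agrees with the best
transmission of a direction by $N$ {\em entangled}
spins~\cite{direction}.

A simple example shows where the gain comes from. For qubits let
$\zeta_n=\tr[\rho_n(\sigma_x+i\sigma_y)]$, so that $|\zeta_n|\le1$.
Then
\begin{equation}
p(\pm|\rho_1,\dots,\rho_N)=\tfrac12\big[1\pm{\rm Re}\,(\zeta_1\cdots\zeta_N)\big]
\end{equation}
is a block-positive measurement, built from Mermin's
operator~\cite{Mermin}. On $N$ copies of an equatorial pure state with
azimuth $\phi$ it gives $(1\pm\cos N\phi)/2$. Quantum mechanics needs
an entangled probe to produce such fringes, and it forbids this
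measurement because some entangled states would get negative
probabilities.

We begin the proof of~(\ref{I}) with the bound on the fidelity. Let
$E$ be the Euclidean space of traceless Hermitian matrices. Covariance
and information matrices will be viewed as quadratic forms on $E$. For
invertible $\rho$, in its eigenbasis, put
\begin{align}
H_\rho[A]&=\sum_{ij}\frac{2|A_{ij}|^2}{\lambda_i+\lambda_j},\\
J_\rho[A]&=\tr(A\rho^{-1}A)
=\sum_{ij}\frac{\lambda_i+\lambda_j}{2\lambda_i\lambda_j}|A_{ij}|^2 .
\end{align}
These are the smallest and the largest monotone metrics~\cite{Petz}.
The fidelity is smooth on invertible states, and
$1-f(\rho,\rho+A)=H_\rho[A]/4+O(|A|^3)$~\cite{Hubner}. The inverse of
$J_\rho$ on $E$ is
\begin{equation}\label{V}
V_\rho[X]=\max_{A\in E\setminus\{0\}}\frac{(\tr AX)^2}{J_\rho[A]}
=\sum_{ij}\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}|X^\circ_{ij}|^2,
\end{equation}
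with $X^\circ=X-\tr(\rho X)\openone$. The harmonic mean is continuous
on $[0,1]^2$, so the last expression extends $V_\rho$ continuously to
all states. The forms $H_\rho$ and $J_\rho$ agree on diagonal
matrices, and comparing their other entries gives
$\tr(H_\rho V_\rho)=c(\rho)$.

The Fisher information $I_N$ of any block-positive measurement on
$\rho^{\otimes N}$, with $\rho$ invertible, obeys
\begin{equation}\label{fisher}
I_N\le NJ_\rho .
\end{equation}
To see this we use Matsumoto's classical simulation~\cite{Matsumoto},
which is also familiar from noisy metrology~\cite{DKG}. Diagonalize
$\rho^{-1/2}A\rho^{-1/2}=\sum_xa_x\ket x\bra x$, and set
$q_x=\bra x\rho\ket x$ and
$\psi_x=\rho^{1/2}\ket x\bra x\rho^{1/2}/q_x$. Then
$\rho+tA=\sum_x(1+ta_x)q_x\psi_x$. By~(\ref{bp}), the outcome on
$(\rho+tA)^{\otimes N}$ results from a $t$-independent random
processing of $N$ draws from the distribution $(1+ta_x)q_x$. At $t=0$
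each draw has Fisher information $\sum_xq_xa_x^2=J_\rho[A]$, which
proves~(\ref{fisher}).

We next pass to arbitrary estimators, first for $k=D$. Fix $\eps>0$
and an invertible $\rho_0$. Let $B$ be a closed ball around $\rho_0$
and $P$ the nearest-point projection onto $B$, both for the norm given
by $H_{\rho_0}$. If $B$ is small enough, then for all $\rho\in B$ and
all states $\sigma$ we have $J_\rho\le(1+\eps)J_{\rho_0}$,
$|c(\rho)-c(\rho_0)|\le\eps$, and
\begin{equation}\label{local}
1-f(\rho,\sigma)\ge\tfrac14(1-\eps)H_{\rho_0}[P\sigma-\rho].
\end{equation}
For $\sigma$ in a suitable fixed neighborhood of $\rho_0$,
Eq.~(\ref{local}) follows from the expansion of $f$, since $P$ is a
contraction. For other $\sigma$ the left side stays bounded away from
zero, while the right side shrinks with $B$.

Now take a prior density $\gamma^2$, with $\gamma$ smooth and
supported in $B$. The van Trees inequality~\cite{vanTrees} states that
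the mean square error matrix of any estimator is at least
$(\int\gamma^2I_N+4\int\nabla\gamma\nabla\gamma^T)^{-1}$. Applied to
$P\rho_\chi$, it gives
\begin{equation}
\liminf_{N\to\infty}N(1-F)\ge\frac{1-\eps}{1+\eps}\,\frac{c(\rho_0)}4 .
\end{equation}
A continuous density $w$ dominates the square of a smooth function,
compactly supported among the invertible states, that carries mass at
least $1-\eps$. A partition of unity by squares splits this minorant
into finitely many pieces of the above kind. Adding their
contributions and letting $\eps\to0$, we find
\begin{equation}\label{lower}
\liminf_{N\to\infty}N(1-F^{\rm bp})\ge\frac14\int d\rho\;c(\rho).
\end{equation}
For $k<D$, condition on the support of $\rho$. The conditional prior
has, almost surely, a continuous density on the invertible states of
that subspace. The estimate can be mapped into the subspace by a
channel that fixes those states, which does not lower $f$. The case
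just treated and Fatou's lemma then yield~(\ref{lower}) again.

We come to the main point, which is that (\ref{lower}) is sharp. The
idea is to do ordinary fixed tomography and then {\em subtract} noise
by deconvolution. Positivity allows us to subtract only noise that is
present for every product input. How much that is follows from the
inequality
\begin{equation}\label{key}
\frac1N\sum_{n=1}^N\big[\tr X(\rho_n-\bar\rho)\big]^2\le V_{\bar\rho}[X],
\qquad\bar\rho=\frac1N\sum_n\rho_n,
\end{equation}
valid for all states $\rho_n$. It is a form of the convex-roof bound
on the variance~\cite{roof}, and has a short proof. Call the left side
$S$, and put $x_n=\tr X(\rho_n-\bar\rho)$ and
$A=N^{-1}\sum_nx_n\rho_n\in E$, so that $\tr AX=S$. Averaging the
positive matrices
$\big(\begin{smallmatrix}1&x_n\\x_n&x_n^2\end{smallmatrix}\big)\otimes\rho_n$
and taking a Schur complement gives
$A\bar\rho^{-1}A\le N^{-1}\sum_nx_n^2\rho_n$. Hence
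$J_{\bar\rho}[A]\le S$, and (\ref{V}) yields
$S^2\le S\,V_{\bar\rho}[X]$. Singular $\bar\rho$ are covered by
continuity.

Fix an informationally complete single-copy POVM with finitely many
outcomes. Label them by Hermitian matrices $Y$ of unit trace in such a
way that $\aver Y=\rho$ in every state $\rho$, and let $C_\rho$ be the
covariance of $Y$. Measure all $N$ systems and call $\bar Y$ the mean
outcome. On $\rho_1\otimes\cdots\otimes\rho_N$ the variable
$Z=\sqrt N(\bar Y-\bar\rho)$ has mean zero. The second moment of $Y$
is affine in the state, so the covariance of $Z$ is $C_{\bar\rho}$
minus the left side of~(\ref{key}). Therefore
\begin{equation}\label{G}
{\rm Cov}\,Z\ge G(\bar\rho),\qquad G(\rho)\equiv C_\rho-V_\rho .
\end{equation}
We extend $G$ to a bounded continuous function of all Hermitian
matrices of unit trace by evaluating it at the nearest state.

Given $\eps>0$, choose an even probability density $g$ on $E$ whose
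covariance is at most $\eps\openone$ and whose characteristic function
$\hat g$ is smooth and compactly supported. (The squared Fourier
transform of a smooth even bump, suitably rescaled, will do.) For a
quadratic form $G$, define $\kappa_G$ by
\begin{equation}
\int_E dx\,e^{i\,{\rm tr}(tx)}\kappa_G(x)=\hat g(t)\,e^{+G[t]/2}.
\end{equation}
This is a real, even Schwartz function, continuous in $G$ in the
Schwartz topology. It has integral one and second moments
${\rm Cov}\,g-G$. Let also $h(x)\propto(1+|x|)^{-\ell}$, with
$\ell=D^2+4$, be a probability density on $E$; it has finite fourth
moments. Our measurement outputs
\begin{equation}\label{deconv}
\hat Y=\bar Y+\frac x{\sqrt N},\qquad
x\sim\frac{\kappa_{G(\bar Y)}(x)+\eps h(x)}{1+\eps}.
\end{equation}
The weight given to $x$ is signed, and the meaning of~(\ref{deconv})
is that $z=\sqrt N(\hat Y-\bar\rho)$ has density
\begin{equation}\label{density}
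\frac{\aver{\kappa_{G(\bar Y)}(z-Z)}+\eps\aver{h(z-Z)}}{1+\eps},
\end{equation}
where the averages run over the tomographic data. The
rule~(\ref{deconv}) does not refer to the input. So the density of
$\hat Y$ is affine in each $\rho_n$, and it integrates to one.

We claim that there is an $N(\eps)$ beyond which (\ref{density}) is
nonnegative for all $z$ and all product inputs. Otherwise there are
offending inputs for arbitrarily large $N$. Along a subsequence,
$\bar\rho\to\rho$ and ${\rm Cov}\,Z\to\Sigma$, with $\Sigma\ge G(\rho)$
by~(\ref{G}). The outcomes $Y$ are independent and uniformly bounded.
Hence every moment of $Z$ stays bounded, and by Lindeberg's theorem
$(G(\bar Y),Z)$ converges in law to $(G(\rho),Z_\infty)$, where
$Z_\infty$ is centered Gaussian with covariance $\Sigma$. The map
$(G,Z)\mapsto\kappa_G(\cdot-Z)$ is continuous for the norm
$\|u\|_h=\sup|u|/h$, and for bounded $G$ its norm is
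$O[(1+|Z|)^\ell]$. Skorokhod's representation and uniform
integrability thus give
\begin{equation}
\big\|\aver{\kappa_{G(\bar Y)}(\cdot-Z)}-\aver{\kappa_{G(\rho)}(\cdot-Z_\infty)}\big\|_h\to0 .
\end{equation}
The second function has Fourier transform
$\hat g(t)\exp\{-(\Sigma-G(\rho))[t]/2\}$. It is the convolution of
$g$ with a (possibly degenerate) Gaussian law, and so is nonnegative.
The first average in~(\ref{density}) is therefore at least
$-o(1)h(z)$, uniformly in $z$. The second is at least
$h(z)\aver{(1+|Z|)^{-\ell}}$, which exceeds a fixed positive multiple
of $h(z)$. So (\ref{density}) is eventually positive along the
subsequence, a contradiction.

We have shown that (\ref{deconv}) is a block-positive measurement for
large $N$. On $\rho^{\otimes N}$ the fourth moments of $z$ are bounded
in $N$, and its second moments are
\begin{equation}\label{cov}
C_\rho+\frac{{\rm Cov}\,g-\aver{G(\bar Y)}+\eps\,{\rm Cov}\,h}{1+\eps}
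\;\longrightarrow\;V_\rho+O(\eps).
\end{equation}
For invertible $\rho$ this is, up to $O(\eps)$, the whole
Cram\'er--Rao matrix $J_\rho^{-1}$ allowed by~(\ref{fisher}).

To turn $\hat Y$ into a state $\rho'$, keep its $k$ largest
eigenvalues and normalize. (If these are not positive and strictly
above the others, take any fixed state.) For fixed $\rho$ of rank $k$,
the function $\hat Y\mapsto1-f(\rho,\rho')$ is bounded, smooth near
$\rho$, and minimal there. It therefore equals
$Q[\hat Y-\rho]/4+O(|\hat Y-\rho|^3)$ for some quadratic form $Q$.
By~(\ref{V}), the covariance $V_\rho$ is concentrated on the traceless
matrices that act within the support of $\rho$. For small
displacements of that kind $\rho'=\hat Y$, so on them $Q$ is the form
$H_\rho$ of dimension $k$. Thus $\tr(QV_\rho)=c(\rho)$, and
\begin{equation}\label{pointwise}
\lim_{\eps\to0}\lim_{N\to\infty}N\aver{1-f(\rho,\rho')}=c(\rho)/4 .
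\end{equation}

This limit need not be uniform near states of lower rank. Those are
the states that spoil the Bures average of plain
tomography~\cite{gap}, and we guard against them with a rough
estimate. Recall that $d=\sqrt{1-f}$ is a distance~\cite{GLN}. We use
two further known facts. The covariant POVM on $M$ copies of a pure
state in dimension $D'$ returns a pure state whose infidelity has the
law ${\rm Beta}(D'-1,M+1)$~\cite{Hayashi98}. Also, there is a channel
that turns $\rho^{\otimes M}$ into $M$ copies of one random
purification of $\rho$ in
$\mathbb C^D\otimes\mathbb C^D$~\cite{purify}. Composing the two and
taking a partial trace, as in~\cite{purify}, gives an estimate
$\rho''$ with
\begin{equation}\label{rough}
\aver{d(\rho,\rho'')^{2l}}=O(M^{-l}),\qquad l=1,2,\dots,
\end{equation}
uniformly in $\rho$.

Spend a fraction $\beta$ of the copies on $\rho''$ and the rest on
$\rho'$. Output $\rho'$ if $d(\rho',\rho'')\le\tau/\sqrt N$, and
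$\rho''$ otherwise. Let $e'$, $e''$ and $e$ be $\sqrt N$ times the
distances from $\rho$ to $\rho'$, to $\rho''$ and to the output. The
triangle inequality gives
\begin{equation}\label{guard}
e\le e''+\tau,\qquad e^2\le e'^2+e''^2(e'+e'')/\tau .
\end{equation}
By the first inequality and~(\ref{rough}), $\aver{e^2}$ is bounded by
a constant independent of $\rho$, $N$ and $\eps$. Fatou's lemma then
lets us take the upper limits $N\to\infty$ and $\eps\to0$, in this
order, inside the prior average. The second inequality, together
with~(\ref{pointwise}), (\ref{rough}), the Cauchy--Schwarz inequality
and $c\le D^2$, yields
\begin{equation}
\limsup_{N\to\infty}N(1-F^{\rm bp})\le
\frac{\int d\rho\;c(\rho)}{4(1-\beta)}+\frac{b_\beta}\tau,
\end{equation}
with $b_\beta$ independent of $\tau$. Letting $\tau\to\infty$ and then
$\beta\to0$ completes the proof of~(\ref{I}).

We turn to pure states, and again start with the bound. The fidelity
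with a pure state $\psi$ is linear in the estimate, so we may assume
that each estimate $\psi_\chi$ is pure. Average the likelihood of
$\chi$ over the unitaries that fix $\ket{\psi_\chi}$. The result is a
polynomial $p_\chi(t)$ of degree at most $N$ in
$t=|\aver{\psi_\chi|\psi}|^2$, nonnegative on $[0,1]$. The prior gives
$t$ a density proportional to $(1-t)^{D-2}$. Gauss quadrature for this
density, with $L=\lceil N/2\rceil+1$ nodes, has positive weights and
is exact up to degree $2L-1\ge N+1$~\cite{Szego}. Its largest node is
$t_L=\cos^2(\theta_L/2)$, where $\cos\theta_L$ is the largest zero of
the Jacobi polynomial $P_L^{(D-2,0)}$. The prior average of
$t\,p_\chi(t)$ is thus at most $t_L$ times that of $p_\chi(t)$.
Integrating over $\chi$ and using $L\theta_L\to\xi$~\cite{Szego}, we
obtain
\begin{equation}\label{purelower}
1-F^{\rm bp}\ge\sin^2\frac{\theta_L}2=\frac{\xi^2}{N^2}+o(N^{-2}).
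\end{equation}
This extremal problem for polynomials also appears
in~\cite{direction,NOP}. It uses positivity on identical copies only,
so it is not obvious that a measurement obeying all of~(\ref{bp}) can
reach its value.

Here is the building block of one that does. Fix a reference vector
$\ket0$ and identify its orthogonal complement with $\mathbb R^m$,
where $m=2D-2$. To a state $\rho$ associate
\begin{equation}
a=1-\bra0\rho\ket0,\qquad v=(\openone-\ket0\bra0)\,\rho\ket0\in\mathbb R^m .
\end{equation}
Positivity of $\rho$ implies $|v|^2\le a(1-a)$. Lift each point $x$ of
the unit ball of $\mathbb R^m$ to the unit vector
${\bf x}=(\sqrt{1-|x|^2},x)$, and define
\begin{equation}\label{K}
K_\rho(x,y)=1-a+a\,{\bf x}\cdot{\bf y}+i\,v\cdot(x-y).
\end{equation}
This kernel is affine in $\rho$ and equals one for $x=y$. As a
bilinear form in $(1,{\bf x})$ and $(1,{\bf y})$ it has the matrix
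$\big(\begin{smallmatrix}1-a&-iv^T\\iv&a\openone\end{smallmatrix}\big)$,
with $v$ padded by a zero, and this matrix is positive because
$|v|^2\le a(1-a)$. Hence $K_\rho(x,y)=\aver{u_\rho(y)|u_\rho(x)}$ for
unit vectors $u_\rho(x)$ that depend linearly on $(1,{\bf x})$.

Let $\varphi$ be the normalized real ground state of the Dirichlet
Laplacian on the ball, extended by zero. Its eigenvalue is
$\int|\nabla\varphi|^2=\xi^2$, since $m/2-1=D-2$. On $M$ systems we
assign to the outcome $q\in\mathbb R^m$ the density
\begin{equation}\label{pq}
p(q)=\int\frac{dx\,dy}{(2\pi)^m}\,\varphi(x)\varphi(y)\,
e^{-iq\cdot(x-y)}\prod_{n=1}^MK_{\rho_n}(x,y).
\end{equation}
This is the squared norm of the Fourier transform of
$\varphi(x)\bigotimes_nu_{\rho_n}(x)$. It is therefore nonnegative and
normalized, and being affine in each $\rho_n$ it is a block-positive
measurement.

Its error on $\rho^{\otimes M}$ can be computed exactly.
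Differentiating~(\ref{K}) gives $\aver{u_\rho|\nabla u_\rho}=iv$ and
$\|\nabla u_\rho\|^2=a[m+|x|^2/(1-|x|^2)]$. The rephased vector
$\tilde u=e^{-iv\cdot x}u_\rho$ then satisfies
$\aver{\tilde u|\nabla\tilde u}=0$ and
$\|\nabla\tilde u\|^2=\|\nabla u_\rho\|^2-|v|^2$. Because
$\varphi=O(1-|x|)$, the function $\varphi\,\tilde u^{\otimes M}$ is
Lipschitz on $\mathbb R^m$. Plancherel's theorem yields
\begin{equation}\label{mse}
\aver{|q-Mv|^2}=\int\|\nabla(\varphi\,\tilde u^{\otimes M})\|^2
=\xi^2+M(\eta a-|v|^2),
\end{equation}
where $\eta=\int\varphi^2[m+|x|^2/(1-|x|^2)]$ is finite and depends
only on $D$.

Now let the signal be $\ket\psi=\sqrt{1-s^2}\ket0+s\ket\perp$, so that
$s$ is its distance $d$ from the reference. Then $a=s^2$ and
$v=s\sqrt{1-s^2}\ket\perp$. Given a guess $\hat v$ for $v$, we
estimate $\psi$ by the ray of $\ket0+\hat v$. The ray of $\ket0+v$
lies at distance $s^3/\sqrt{1+|v|^2}$ from $\psi$, and at distance at
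most $|\hat v-v|$ from the estimate. The error $s'$ of the estimate
thus obeys
\begin{equation}\label{step}
s'\le|\hat v-v|+s^3,\qquad
\Big\langle\Big|\frac qM-v\Big|^2\Big\rangle\le\frac{\xi^2}{M^2}+\frac{\eta s^2}M .
\end{equation}

The protocol has three steps, and each step takes the previous
estimate as its reference, in the spirit of~\cite{GM,gap}. Put
$N_0=\lceil N^\alpha\rceil$ with $1/2<\alpha<1$, and
$\delta=N^{-1/4}$. First, apply the covariant POVM to $N_0$ copies.
Second, apply~(\ref{pq}) to $N_0$ further copies, and take for
$\hat v$ the point nearest to $q/N_0$ in the ball $|\hat v|\le\delta$.
Third, apply~(\ref{pq}) to the remaining $N_1=N-2N_0$ copies, and take
$\hat v=q/N_1$. Call the successive errors $s_1$, $s_2$ and $s_3$.

By the Beta law, $\aver{s_1^{2l}}=O(N_0^{-l})$ for every $l$. The
event $s_1>\delta$ thus has probability $O(N^{-l(\alpha-1/2)})$ for
every $l$, and contributes $o(N^{-2})$ to the infidelity. Let
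$\|\cdot\|_2$ denote the root mean square restricted to the
complementary event. There $|v|\le\delta$ in the second step, so
projecting $q/N_0$ onto the ball can only reduce its error. Moreover,
$s_2\le s_1+\delta\le2\delta$. From~(\ref{step}),
\begin{equation}
\|s_2\|_2\le\Big(\frac{\xi^2}{N_0^2}+\frac{\eta\aver{s_1^2}}{N_0}\Big)^{1/2}
+\aver{s_1^6}^{1/2}=O(1/N_0),
\end{equation}
and consequently
\begin{align}
\|s_3\|_2&\le\Big(\frac{\xi^2}{N_1^2}+\frac{\eta\|s_2\|_2^2}{N_1}\Big)^{1/2}
+4\delta^2\|s_2\|_2\nonumber\\
&=\frac\xi N+o(1/N).
\end{align}
The condition $\alpha>1/2$ makes both terms containing $s_2$
subdominant, and $\alpha<1$ ensures $N_1/N\to1$. The estimates are
uniform in $\psi$. Together with~(\ref{purelower}) they
prove~(\ref{II}), and show that the same constant governs the
worst-case infidelity over pure states.

General block-positive measurements cannot be carried out on quantum
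copies of $\rho$, but they do have a meaning within quantum mechanics.
Suppose $\rho$ is supplied through devices whose actions are channels
that depend affinely on $\rho$, such as a source of $\rho$ or a
detector with POVM $\{\rho,\openone-\rho\}$. Any experiment with $N$
calls to such devices, however adaptive or entangled, has
probabilities of the form~(\ref{bp}). Eqs.~(\ref{lower})
and~(\ref{purelower}) limit all of them. Conversely, multiplying a
density kernel by $K_\rho(x,y)$ is a dephasing channel, and (\ref{pq})
is a momentum measurement after $M$ uses of it. So (\ref{II}) is also
the best that any affine encoding of a pure state into quantum devices
can achieve. The closest earlier results concern the estimation of a
{\em given} family of channels. They include Fourier and Dirichlet
methods at the Heisenberg limit~\cite{Fourier}, from which we took the
choice of $\varphi$; the $N^{-2}$ rate for learning von Neumann
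measurements~\cite{LKPP}; and the attainability of channel Fisher
information bounds~\cite{channels}.

In conclusion, the fidelity gap of~\cite{gap} has a counterpart on the
other side of the collective optimum. For mixed qubits the separable
cone, the positive cone and the dual of the separable cone lead to the
three different constants in~(\ref{three}). In any fixed dimension,
and for continuous priors on states of a given rank, the dual cone
gives Eq.~(\ref{I}). This makes the largest monotone metric an
attainable estimation limit, jointly for all parameters. For uniformly
distributed pure states the gap is one of rate, $N^{-2}$ against
$N^{-1}$, with the sharp constant~(\ref{II}). We have not determined
the optimum at finite $N$, nor the crossover between the two rates for
priors that approach the pure states as $N$ grows.

\end{document}
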